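# Must Robust Inference Reuse the Trained Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

An active adversarial defense publishes a model and then spends further computation on each input it receives. Gluch, Goldwasser and Struss showed that such a defense can beat every fixed model. Their defenses never consult the model they publish, and they asked whether a task can force its reuse.

We construct a generative task that does, with no assumptions. Feeding the published model its own output is a defense. Yet an attack that uses one sample and one call to the model defeats every inference procedure that is independent of that training run, even one that retrains on exponentially many samples with unlimited computation. In the random oracle model we also force a long *sequence* of calls to the published model, and determine its length up to a constant factor.

We show that the setting cannot be relaxed. Retraining can always replace reuse for the answers in classification, and against attackers with more data than the trainer.

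## 1 Introduction

A reasoning model answers a prompt by running one trained network many times, each time on what it has written so far. Zaremba et al. (2025) observed that longer runs often make such models harder to attack. Gluch, Goldwasser and Struss (2025), GGS below, gave this observation a formal counterpart. They constructed generative tasks on which every published model can be attacked, while a defender that computes after seeing the input is robust.

Their defenders answer with a separate algorithm. In their running-time separation, that algorithm uses nothing from training. GGS point this out and leave the following question open (their Section 1.4).

*Question 1. Is there a task on which robust inference has to reuse the trained model?*

There is a cheap affirmative answer. If learning costs more than the inference budget, then inference needs something from training just to answer natural inputs. But a second model, trained on other data, would serve equally well. We show that a task can make *the published model itself* irreplaceable, and can force the defender to call it many times in sequence.

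### 1.1 Model and Definitions

We use the model of GGS. A defender trains on samples and publishes a model $f$, which must be accurate on natural inputs. An attacker with its own samples inspects $f$ and submits an input. The defender must answer it correctly, or flag such inputs at a different rate than natural ones.

In an Adversarial Defense (AD), the answer is $f(x)$. In an Active Adversarial Defense (AAD), it comes from an inference phase, which may use fresh samples and a string kept from training.

We call an AAD *self-iterating* if its answer is $f(f(\cdots f(x)\cdots))$. We call it *reuse-free* if its answer uses nothing from the training run. A reuse-free defender may still train new models at inference time.

### 1.2 Our Results

**Generation: The Published Model Is Irreplaceable.**

**Theorem 1** (informal version of Theorem 10). *There is a generative task with the following properties.*

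1. *A self-iterating AAD, trained on $P$ samples and keeping no secrets, withstands all attackers with $P-1$ samples and unlimited computation.*
2. *Every robust inference phase reproduces the published model's choice among exponentially many valid answers. It must keep from training a constant fraction as many bits as describe the model in item 1.*
3. *If iterating a circuit cannot be shortcut, no AD with a small model exists.*

*Items 2 and 3 hold against an attack with one sample and one call to the model, even if the defender draws $2^{\Omega(n)}$ samples.*

By item 2, the attack transfers to every independently trained model, however large, while the model it came from defeats it by iterating. Items 1 and 2 are unconditional. The assumption in item 3 follows from the non-uniform Exponential Time Hypothesis.

| | GGS, running-time separation | Theorem 1 |
|---|---|---|
| Inference | a separate computation | the published model, iterated |
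| Reuse needed | no | yes |
| Assumptions | identity-based FHE, incrementally verifiable computation, non-parallelizing languages | a circuit lower bound for item 3; one-way functions if the task must be efficient |
| Calls made by the attack | about $\sqrt S$, for training size $S$ | one |
| Attackers withstood | size $O(S)$ | fewer samples than training |

**Generation: The Model Must Be Called Sequentially.** In Theorem 1, a defender could consult the model once and do the long computation elsewhere. Our second task excludes this.

**Theorem 2** (informal version of Theorem 12). *In the random oracle model, for every polynomial $t$ there is a task with the following property. For models of query depth $d$, $\lceil t/d\rceil$ self-iterations give an AAD. Every robust inference phase needs $\Omega(t/d)$ sequential rounds of calls to the published model, unless it takes in a constant fraction of the model's description length.*

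The lower bound allows the inference phase exponentially many samples and oracle queries of its own. It also allows many parallel calls per round, so voting over parallel samples does not replace sequential reasoning.

**Limits.**

**Theorem 3** (informal version of Theorem 13).

1. *An AAD that withstands attackers with $K$ more samples than it trains on can be made reuse-free against attackers with $K$ samples.*
2. *For classification, every AAD can be made reuse-free with a small loss in parameters.*
3. *If iterating a circuit can be shortcut, every self-iterating AAD yields an AD with a small model.*

By item 1, the tolerance $P-1$ in Theorem 1 cannot be raised to $P+1$. Item 1 also shows that reuse cannot be forced, in our sense, in the regime of the running-time separation of GGS, where attackers are larger than the trainer. By item 3, the assumption in Theorem 1 is necessary.

### 1.3 Discussion and Open Questions

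Publishing a model lets an attacker turn the model's own choices into a test that only this model passes. This needs inputs with many valid answers, and attackers that cannot afford to train. Like the tasks of GGS, ours are artificial, and we make no claim about deployed systems.

*Open Question 1. Does Theorem 2 hold without a random oracle?*

*Open Question 2. In classification, can the flagging rule, as opposed to the answers, be forced to depend on the training run?*

### 1.4 Related Work

**Inference-Time Computation.** The definitions, and the idea of encrypting what makes an input hard, are from GGS, who build on Gluch et al. (2025). Goldwasser et al. (2025) remove backdoors by calling a model repeatedly. Merrill and Sabharwal (2024) and Li et al. (2024) show that chain of thought adds expressive power. None of these works shows that a particular trained model is needed. Nakkiran (2019) uses a hard function that only a robust classifier has to compute, as we do in item 3 of Theorem 1.

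**Memorization and Tracing.** That a useful output must reveal part of its input is familiar from traitor tracing (Chor et al., 1994), from privacy lower bounds (Dwork et al., 2009), and from memorization (Brown et al., 2021). We turn the revealed part into an undetectable attack, while keeping the task defensible.

**Cryptographic Tools.** We use the secret sharing of Shamir (1979) and a standard incompressibility argument. Hash chains that walk through a large table appear in memory-bound functions (Dwork et al., 2003). Chung et al. (2020) use them to prove round lower bounds for parallel computation, and our count of rounds follows their idea. Here the table is chosen by the defender's own training.

## 2 Technical Overview

**Tickets.** A natural input names one of $M$ prompts, and a valid answer is any *ticket* for that prompt. Each prompt has $2^n$ tickets, and they cannot be guessed. Every sample contains one, masked by a polynomial that takes $P$ samples to learn. So the trainer can unmask its tickets and the attacker cannot. Independent training runs end up with different tickets.

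**Arming.** Every sample also contains a one-time pad, which the attacker uses to hide a ticket inside an input. The error oracle then demands that same ticket as the answer. The only tickets available to an attacker are those in the published model, so that model always knows what to say. No independent defender does, and the pad makes the input look natural.

**Reasoning.** In the first task, an armed input also demands the result of a long iterated computation. In the second, it demands a chain of tickets in which the hash of each ticket selects the next prompt. A party outside the model can rarely take two steps along the chain, because it rarely holds the ticket for a random prompt.

## 3 Preliminaries and Definitions

All parameters are functions of $n$, and statements hold for all large $n$. We write $f^t$ for the $t$-fold iterate of $f$. Circuit size includes input gates.

A learning task is a distribution over *instances* $(\mathcal D,h)$. Here $\mathcal D$ is a distribution of input–answer pairs, and $h(x,y)=0$ means that $y$ is valid for $x$. Inputs drawn from $\mathcal D$ are *natural*. Parties access the instance only through independent samples. A model $f$ has a description $z_f$ and is computed from it by an evaluation circuit. Its error $\mathrm{err}(f)$ is the probability that $f(x)$ is invalid on a natural $x$.

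**Definition 4** (GGS, with batch size one). Training outputs $z_f$, the description of a flagging rule $R$, and a string $\mathsf{priv}$. An attacker $A$ receives the two descriptions and outputs $x$. Inference receives $\mathsf{priv}$ and $x$ and outputs $y$. Put $e(A)=\Pr[h(x,y)=1]$ and

$$\mathrm{gap}(A)=\mathbb E\Big|\Pr_{x\gets A}[R(\mathsf{priv},x)=1]-\Pr_{x\text{ natural}}[R(\mathsf{priv},x)=1]\Big|,$$

where the expectation is over the instance and training. The defender is an *AAD with parameters* $(\varepsilon,\delta,\gamma,\sigma)$ against a class of attackers if it satisfies the following.

- **Correctness.** $\Pr[\mathrm{err}(f)<\varepsilon]\ge1-\delta$.
- **Completeness.** Inference answers a natural input validly with probability at least $1-\delta$.
- **Robustness or Distinguishability.** Every $A$ in the class has $e(A)<\sigma$ or $\mathrm{gap}(A)\ge\gamma$.

An *AD* answers $y=f(x)$, and Completeness is dropped.

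We write $\bar\varepsilon=\mathbb E[\mathrm{err}(f)]$, so $\bar\varepsilon\le\varepsilon+\delta$.

**Definition 5** (Reuse). Inference *carries $L$ bits* if its answer depends on the training run only through a string of $L$ bits. The flagging rule may use all of $\mathsf{priv}$. Inference is *reuse-free* if $L=0$. It is *self-iterating with $t$ calls* if $f$ is deterministic and $y=f^t(x)$.

Set $Q=2^{n/5}$. A defender is *moderate* if each of its two phases draws at most $Q$ samples. When there is a random oracle, each phase and each evaluation of $f$ also asks at most $Q$ queries, counting those inside calls to $f$. Computation is not restricted.

## 4 Tasks Built from Tickets

### 4.1 The Construction

Let $\mathbb F$ be the field with $2^n$ elements. Fix polynomially bounded $k$, $M$ and $P\ge nM$, with $M$ a power of two. Inputs and answers are tuples

$$(u,z,c,a)\in\mathcal U\times\mathbb F\times(\mathbb F^2)^k\times\mathbb F^2 .$$

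We call $u$ the *state*, $z$ the *nonce*, and $c$ the *claim*, which has $k$ *slots*. Each state has a *prompt* $\iota(u)\in[M]$. Natural states follow a distribution $\mu$ under which the prompt is uniform.

An instance consists of a uniform polynomial $p$ over $\mathbb F$ of degree less than $P$, and independent uniform functions

$$F:[M]\times\mathbb F\to\mathbb F,\qquad V:\mathbb F\to\mathbb F,\qquad W:\mathbb F\to(\mathbb F^2)^k .$$

In Section 6 it also includes a random oracle $H$. A *ticket for prompt $i$* is a pair $(z,F(i,z))$, and $z$ is its nonce. To draw a sample, take $u\gets\mu$ and uniform $z,c$, and output

$$x=(u,z,c,0),\qquad y=\Big(u,\;V(z),\;W(z),\;\big(p(z),\,F(\iota(u),z)+p(z+1)\big)\Big).$$

Each of our tasks specifies a set $\mathcal C(u)$ of *valid claims* for each state $u$. It also specifies the *correct final states* for each valid claim. Both depend on the instance only through $F$ and $H$. The first slot of a valid claim is always a ticket for $\iota(u)$.

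An input $(u,z,c,a)$ is *armed with* $\kappa=c+W(z)$ if $\kappa\in\mathcal C(u)$. An answer $(u',z',c',a')$ to this input is valid exactly when one of the following holds.

1. $a\ne0$ or $z'=V(z)$.
2. The input is not armed, and the first slot of $c'$ is a ticket for $\iota(u)$.
3. The input is armed with $\kappa$, $c'=\kappa$, and $u'$ is a correct final state.

The first clause exempts malformed inputs and makes every sample's answer valid. A natural input is armed with probability at most $2^{-n}$.

### 4.2 Three Lemmas

Our training algorithm draws $P$ samples and interpolates $p$ from the pairs $(z,p(z))$. For each prompt $i$, it takes the first sample with that prompt, say with nonce $z_i$, and removes the mask $p(z_i+1)$. It publishes the tickets $\tau_i=(z_i,F(i,z_i))$, a string of $2nM$ bits. If two nonces coincide or a prompt is missing, it publishes zeros.

**Lemma 6** (Training). *Training finds all $M$ tickets except with negligible probability. Moreover, consider any algorithm that receives these tickets, $V$, $W$, $H$ and $P-1$ further samples. With all but negligible probability, it does not output a prompt $i$ together with a ticket for $i$ other than $\tau_i$.*

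*Proof.* Some prompt is missing from training with probability at most $Me^{-n}$. Two of the $2P-1$ nonces are equal or differ by $1$ with probability at most $4P^22^{-n}$. Condition on prompts and nonces for which neither happens. They are independent of $p$ and $F$.

Let $(i'_j,z'_j)$ be the prompts and nonces of the further samples. The algorithm sees $p$ and $F$ only through the values

$$F(i,z_i),\qquad p(z'_j),\qquad m_j=F(i'_j,z'_j)+p(z'_j+1).$$

The entries of $F$ here are distinct, so the values $F(i,z_i)$ and $m_j$ are jointly uniform and independent of $p$. Given the view, $p$ is therefore uniform subject to $P-1$ evaluations.

The point $z'_j+1$ is not an evaluation point. Hence $p(z'_j+1)$, and with it $F(i'_j,z'_j)$, is uniform given the view. Every entry of $F$ not listed above is also uniform. A new ticket for $i$ has a nonce other than $z_i$, so the algorithm finds one with probability at most $2^{-n}$. ∎

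An *arming attack* draws one sample, with input $x=(u,z,c,0)$, and reads $W(z)$ from its answer. It computes a claim $\kappa$ from $x$, $z_f$, $H$ and its coins, and sends

$$x^*=(u,z,\kappa+W(z),0).$$

Let $x'$ be $x$ with its claim replaced by a fresh uniform one. Let $\mathsf{Win}$ be the event that $\kappa\in\mathcal C(u)$ and that inference, run on $x'$, outputs the claim $\kappa$ and a correct final state.

**Lemma 7** (Arming). *For every moderate defender and every arming attack:*

- *(a) On a natural input with state $u$, the first slot of the model's answer is a ticket for $\iota(u)$ with probability at least $1-\bar\varepsilon-\mathsf{negl}(n)$.*
- *(b) The attack has $e\ge\Pr[\kappa\in\mathcal C(u)]-\Pr[\mathsf{Win}]-\mathsf{negl}(n)$.*
- *(c) The attack has negligible gap.*

*Proof.* Except with probability $2Q2^{-n}$, the nonce $z$ occurs in no sample of training or inference. Condition on this, and on $p$, $F$, $H$, those samples, $x$ and all coins. This fixes $f(x)$ and $\kappa$, and leaves $V(z)$ and $W(z)$ independent and uniform.

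So $f(x)$ has nonce $V(z)$ with probability $2^{-n}$. Every other valid answer has a ticket for $\iota(u)$ in its first slot. This proves (a).

Under the same conditioning, $x^*$ is distributed as $x'$, and the answer to $x^*$ has nonce $V(z)$ with probability $2^{-n}$. If $\kappa$ is valid, then $x^*$ is armed with $\kappa$, and every other valid answer must satisfy clause 3. This proves (b).

For (c), fix the training run and the whole instance except the values of $W$ at nonces unseen in training. Write $R$ for $R(\mathsf{priv},\cdot)$, and define

$$\Delta_z(\omega)=\mathbb E\big[R(u,z,\kappa+\omega,0)-R(u,z,c,0)\big],$$

with the expectation over $u$, $c$ and the attack's coins. Then $|\Delta_z|\le1$, and $\Delta_z(\omega)$ has mean zero for uniform $\omega$. The difference of the two flag rates is $2^{-n}\sum_z\Delta_z(W(z))$.

The seen nonces contribute at most $Q2^{-n}$ in absolute value. The other terms are independent with mean zero, and their sum has variance at most $2^{-n}$. So the gap is at most $Q2^{-n}+2^{-n/2}$. ∎

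Let $\mathcal S$ be the samples of the inference phase, which we may draw in advance. Call a ticket *foreign* if its nonce is not the nonce of a sample in $\mathcal S$. The nonces of $\mathcal S$ are independent of the attacker's claim $\kappa$. Hence all tickets in $\kappa$ are foreign, except with probability $kQ2^{-n}$.

**Lemma 8** (Counting Tickets). *Let $Z$ consist of $\mathcal S$ and of further data independent of the rest of $F$. Suppose that $Z$ determines lists $\Lambda_i(\pi)\subseteq\mathbb F^2$ of size at most $Q^2$, one for each prompt $i$ and each $\pi\in\{0,1\}^L$. Let $\pi$ be any random string, and let $I$ be an independent uniform prompt. Then*

$$\Pr\big[\Lambda_I(\pi)\text{ contains a foreign ticket for }I\big]\le\frac{2L}{nM}+\mathsf{negl}(n).$$

*Proof.* Let $J(\pi)$ count the prompts $i$ for which $\Lambda_i(\pi)$ contains a foreign ticket for $i$. For fixed $Z$ and fixed $\pi$, this is a sum of $M$ independent indicators, each with mean at most $Q^22^{-n}$. Therefore

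$$\mathbb E\,2^{nJ(\pi)/2}\le\big(1+Q^22^{-n/2}\big)^M=\big(1+2^{-n/10}\big)^M .$$

Summing over all strings shows that, for random $\pi$, the expectation is at most $2^L$ times this bound. Jensen's inequality gives $\frac n2\,\mathbb E J\le L+2M2^{-n/10}$. Divide by $nM/2$. ∎

## 5 Generation: Robust Inference Must Reproduce the Published Model

### 5.1 The Learning Task $\mathbb L^{\mathsf{copy}}$

Let $N:\{0,1\}^w\to\{0,1\}^w$ be a circuit of polynomial size $S_N$, and let $t$ be polynomially bounded. Let $g(v)$ be the first bit of $N^t(v)$, and let $C$ be the size of the smallest circuit for $g$. The next lemma is the anti-checker argument of Lipton and Young (1994).

**Lemma 9** (Hard Inputs). *For an absolute constant $c_0>0$, there is a distribution $\nu$, uniform on a multiset of polynomial size, under which every circuit of size at most $c_0C/w$ agrees with $g$ with probability at most $0.6$.*

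*Proof.* Suppose that no distribution keeps the agreement of all these circuits at most $0.55$. By the minimax theorem, some random circuit of this size is then right on every input with probability above $0.55$. By Hoeffding's inequality and a union bound, the majority of some $O(w)$ such circuits is right on all inputs. For small $c_0$, this majority has size less than $C$, a contradiction.

Now sample polynomially many points from a distribution that achieves $0.55$. Since $C\le tS_N$, Hoeffding's inequality and a union bound over circuits show that some such sample achieves $0.6$. ∎

In $\mathbb L^{\mathsf{copy}}$ we take $k=1$. A state is a pair $u=(i,v)\in[M]\times\{0,1\}^w$, with prompt $i$. Under $\mu$, the prompt is uniform and $v\gets\nu$ independently. The valid claims are the tickets for $i$. A final state $(i',v')$ is correct if the first bit of $v'$ is $g(v)$.

### 5.2 The Separation for $\mathbb L^{\mathsf{copy}}$

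**Theorem 10** (Forced Reuse). *The task $\mathbb L^{\mathsf{copy}}$ has the following properties.*

*(i) There is a self-iterating AAD with $t$ calls and negligible $\varepsilon,\delta,\sigma$, for any $\gamma$, against all attackers with at most $P-1$ samples. Training uses $P$ samples and has size $P\cdot\mathsf{poly}(n)$. The model has a description of $2nM$ bits and evaluation size $O(nM+S_N)$.*

*(ii) There is an attack with one sample and one call to $f$ that has negligible gap against every moderate defender. Up to negligible additive terms, its error satisfies:*

- *(a) $e\ge1-\bar\varepsilon-\Pr[\text{inference on }x'\text{ outputs the claim of }f(x)]$. Here $x$ is natural, and $x'$ is $x$ with a fresh claim.*
- *(b) $e\ge1-\bar\varepsilon-2L/(nM)$, if inference carries $L$ bits.*
- *(c) $e\ge0.4-\bar\varepsilon$, if the answer is computed by a circuit of size at most $c_0C/w$.*

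Consider a moderate AAD with $\varepsilon,\delta,\sigma=o(1)$ and inverse-polynomial $\gamma$. By (a), its inference phase reproduces the model's ticket with probability $1-o(1)$. By (b), it carries at least $(\frac12-o(1))nM$ bits, a quarter of the description length in (i). By (c), there is no such AD with evaluation size at most $c_0C/w$.

*Proof.* **The Active Adversarial Defense.** Train as in Section 4.2 and publish

$$f\big((i,v),z,c,a\big)=\big((i,N(v)),\,z,\,\tau_i,\,a\big).$$

Set $\mathsf{priv}=z_f$, never flag, and answer $f^t(x)$.

**Correctness and Completeness.** If training succeeds, both $f(x)$ and $f^t(x)$ are valid on every input that is not armed. So both err with probability at most $2^{-n}$ on natural inputs.

**Robustness.** The answer $f^t(x)$ has claim $\tau_i$ and a correct final state. It is invalid only if $x$ is armed with a different ticket for $i$. That ticket can be computed from $x$ and $W$, so by Lemma 6 this has negligible probability.

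**Efficiency.** The model consists of a table lookup and one copy of $N$. Training uses a sorting network, fast interpolation and fast multipoint evaluation. The last two take $P\cdot\mathsf{polylog}(P)$ field operations (von zur Gathen and Gerhard, 2013).

**The Attack.** Use the arming attack in which $\kappa$ is the claim of $f(x)$.

**Analysis of the Attack.** By Lemma 7, the gap is negligible and

$$e\ge1-\bar\varepsilon-\Pr[\mathsf{Win}]-\mathsf{negl}(n).$$

We bound $\Pr[\mathsf{Win}]$ in three ways. Item (a) is immediate from the definition of $\mathsf{Win}$.

For (b), $\kappa$ is foreign except with negligible probability. So $\mathsf{Win}$ requires inference to output a foreign ticket for the prompt of $x'$. Let $Z$ consist of $\mathcal S$, the coins of inference, and an independent natural input $x_i$ with prompt $i$ for each $i$. Let $\Lambda_i(\pi)$ contain only the claim that inference outputs on $x_i$ when it carries $\pi$. The input $x'$ is natural and independent of the instance and of training, so we may take it to be $x_I$. Lemma 8 gives $\Pr[\mathsf{Win}]\le2L/(nM)+\mathsf{negl}(n)$.

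For (c), the component $v$ of $x'$ has distribution $\nu$ and is independent of every other input of the answering circuit. Fix those other inputs. By Lemma 9, the relevant output bit equals $g(v)$ with probability at most $0.6$. ∎

**Corollary 11** (Instantiation).

*(i) Suppose that, for some $\alpha>0$ and all large $m$, 3-SAT on $m$ variables needs circuits of size $2^{\alpha m}$. Then for every constant $b$ there is a task with a self-iterating AAD that makes polynomially many calls to a model of size $O(n)$, while item (ii)(c) of Theorem 10 applies to all models of size $n^b$.*

*(ii) Suppose that one-way functions secure against polynomial-size circuits exist. Then Theorem 10 holds for polynomial-size parties, with a task whose instances, samples and error oracle are computed by polynomial-size circuits.*

*Proof.* For (i), let the state of $N$ hold a success bit, a formula and an assignment. One step tests the assignment, updates the bit and increments the assignment. With $t=2^m$, the function $g$ decides satisfiability, and $w,S_N\le\mathsf{poly}(m)$. Take $M=1$ and $m=\lceil(b+1)\log_2(n)/\alpha\rceil$.

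For (ii), replace $F,V,W$ by pseudorandom functions (Goldreich et al., 1986; Håstad et al., 1999). The bounds on errors compare probabilities in polynomial-size experiments with oracle access to these functions, so they change negligibly. Correctness then follows from Markov's inequality.

For the gap, consider the expected *square* of the difference of flag rates. It equals the expected product of two independent one-sample estimates of that difference. This is again a polynomial-size experiment, so the expected square stays negligible, and so does the gap. ∎

## 6 Generation: Robust Inference Must Call the Model Sequentially

### 6.1 The Learning Task $\mathbb L^{\mathsf{chain}}$

We add a random oracle $H:\{0,1\}^n\times\mathbb F^2\to\{0,1\}^n$, drawn with the instance. All parties, models and rules may query it. A model has *query depth* $d$ if each evaluation asks its queries in at most $d$ batches.

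Fix a polynomially bounded $t$ and take $k=t$. States are uniform $n$-bit strings, and $\iota(u)$ is given by the first $\log_2M$ bits of $u$. For a state $u_0$ and a claim $(\kappa_1,\dots,\kappa_t)$, define

$$u_j=H(u_{j-1},\kappa_j),\qquad j=1,\dots,t .$$

The claim is valid if every $\kappa_j$ is a ticket for $\iota(u_{j-1})$. The correct final state is $u_t$.

We now let inference call the published model. In a *round*, it submits any number of inputs to $f$ and then receives the outputs. The rounds divide its own computation into *stages*. Its *intake* $B$ bounds the number of bits it carries from training plus the total length of the outputs it receives.

### 6.2 The Separation for $\mathbb L^{\mathsf{chain}}$

**Theorem 12** (Forced Sequential Calls). *For every $d\le t$, the task $\mathbb L^{\mathsf{chain}}$ has the following properties.*

*(i) There is a self-iterating AAD with $\lceil t/d\rceil$ calls to a model of query depth $d$, whose description has $2nM$ bits. It trains on $P$ samples and has negligible $\varepsilon,\delta,\sigma$ against all attackers with at most $P-1$ samples.*

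*(ii) There is an attack with one sample, $t$ calls to $f$ and $t$ further oracle queries that has negligible gap against every moderate defender. Suppose that the model has query depth $d$, and that inference has intake $B$ and uses $r$ rounds, where $r(d+1)+1\le t/2$. Then*

$$e\ge1-t\bar\varepsilon-\frac{4B}{nM}-\mathsf{negl}(n).$$

The bound applies to models with $\bar\varepsilon=o(1/t)$, which (i) achieves. Each call returns $(2t+4)n$ bits. So a robust inference phase that carries $o(nM)$ bits and makes $o(M/t)$ calls needs $\Omega(t/d)$ rounds. If $t^2=o(M)$, the defense in (i) obeys these limits, and the number of rounds is tight up to a constant factor.

*Proof.* **The Active Adversarial Defense.** Train as in Section 4.2. The model treats the field $a$ as a counter. It repeats the following step $d$ times, stopping if the counter is not below $t$:

1. Increment the counter.
2. Write $\tau_{\iota(u)}$ into the slot that the counter names.
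3. Replace $u$ by $H(u,\tau_{\iota(u)})$.

Inference applies $f$ a total of $\lceil t/d\rceil$ times and never flags.

**Correctness, Completeness and Robustness.** On an input with $a=0$, the first call writes a ticket for $\iota(u)$ into the first slot, and later calls keep it there. This gives Correctness and Completeness as before.

The final answer contains the chain formed by the published tickets, and its final state. It is invalid only if the input is armed with a different valid claim. At the first slot where the two claims differ, their states still agree. That slot therefore holds a new ticket for a known prompt. By Lemma 6, this has negligible probability.

**The Attack.** For $j\in[t]$ and $i\in[M]$, let $T_j(i)$ be the first slot of the model's output on an independent natural input with prompt $i$. The attacker can generate such inputs without samples. Starting from the state $u_0$ of its sample, it computes

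$$\kappa_j=T_j(\iota(u_{j-1})),\qquad u_j=H(u_{j-1},\kappa_j),$$

and arms its input with $\kappa=(\kappa_1,\dots,\kappa_t)$. It evaluates only $t$ entries of the tables $T_j$. By Lemma 7, its gap is negligible.

**Analysis of the Attack.** We bound the two terms in Lemma 7(b). Sample $H$ lazily, in the following order:

1. Run training and compute all entries of all tables $T_j$.
2. Draw $x'$, whose state is $u_0$, and run inference on it.
3. Complete the chain $u_1,\dots,u_t$.

The calls in a round run in lockstep, so a round takes at most $d$ batches of queries. Every other query is a batch of its own.

Once $u_{j-1}$ is defined, so is the query $q_j=(u_{j-1},\kappa_j)$. We say that *link $j$ is crossed* in the first later batch that contains $q_j$. The answer defines $u_j$. By this definition, a batch crosses at most one link.

A *clash* occurs if some $u_j$, at the moment it is defined, equals the first coordinate of a query asked so far, or the state already output by inference. Until the first clash, each $u_j$ is a fresh uniform string. There are at most $\mathsf{poly}(n)\cdot Q$ queries, so a clash has negligible probability.

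In particular, up to a negligible statistical error, each prompt $\iota(u_{j-1})$ is uniform and independent of $F$ and the tables. By Lemma 7(a) and a union bound,

$$\Pr[\kappa\in\mathcal C(u_0)]\ge1-t\bar\varepsilon-\mathsf{negl}(n).$$

**Counting Links.** For $j<t$, let $E_j$ be the event that all of the following hold:

- no clash occurs before link $j$ is crossed;
- links $j$ and $j+1$ are crossed by inference's own queries, within one stage;
- $\kappa_{j+1}$ is a foreign ticket for $\iota(u_j)$.

Suppose that $\mathsf{Win}$ occurs, there is no clash, and all tickets in $\kappa$ are foreign. Inference outputs $u_t$, so all $t$ links are crossed before it ends.

Calls to the model cross at most $rd$ links. There are at most $r+1$ stages, and in each stage every crossed link except the last satisfies $E_j$. So at least $t-rd-(r+1)\ge t/2$ of the events $E_j$ occur. Markov's inequality gives

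$$\Pr[\mathsf{Win}]\le2\max_j\Pr[E_j]+\mathsf{negl}(n).$$

**Bounding $\Pr[E_j]$.** For each prompt $i$, draw an independent uniform state $v_i$ with that prompt. Let $Z$ consist of $\mathcal S$, the coins of inference, $x'$, $H$ and the states $v_i$.

Given $Z$ and $\pi\in\{0,1\}^B$, we can simulate inference without the model, by reading the carried string and the outputs of calls from $\pi$. For each $m\le Q$, run this simulation up to inference's $m$-th own query. Reset the value of $H$ at that query to $v_i$, and continue to the end of the stage. Let $\Lambda_i(\pi)$ collect the second coordinates of all queries in these runs. It has at most $Q^2$ elements.

Now let $\pi$ be the true intake, padded with zeros. Consider the moment when inference crosses link $j$ with its own query and no clash has occurred. Whether this moment is reached depends only on the history before the answer. At that moment, $H(q_j)$ has not been sampled.

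Hence we may replace $H(q_j)$ by $v_I$, for a uniform prompt $I$, without changing the joint distribution of the history and the oracle. Until the stage ends, the altered execution reads only the part of $\pi$ it has already received. It is therefore one of the runs that define $\Lambda_I(\pi)$.

If $E_j$ occurs in the altered execution, then $\kappa_{j+1}$ lies in $\Lambda_I(\pi)$ and is a foreign ticket for $I$. Lemma 8 gives $\Pr[E_j]\le2B/(nM)+\mathsf{negl}(n)$. Substituting into Lemma 7(b) proves (ii). ∎

## 7 Limits: When Reuse Cannot Be Forced

Let $C(S,t)$ be the largest circuit complexity of an output bit of $N^t$, over circuits $N$ of size at most $S$ with equally many inputs and outputs.

**Theorem 13** (Limits). *Suppose that a task has an AAD with parameters $(\varepsilon,\delta,\gamma,\sigma)$.*

*(i) If it trains on $P$ samples and withstands attackers with $P+K$ samples, there is a reuse-free AAD with the same parameters against attackers with $K$ samples.*

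*(ii) If every input has exactly one valid answer, there is a reuse-free AAD against the same attackers with parameters $(\varepsilon,\;\varepsilon+\delta,\;\gamma/2,\;\sigma+\gamma+\varepsilon+2\delta)$.*

*(iii) If it is self-iterating with $t$ calls to a model of evaluation size $S$, there is an AD against the same attackers with parameters $(\sqrt\delta,\sqrt\delta,\gamma,\sigma)$ and evaluation size $O(S)\cdot C(O(S),t)$.*

*In (i) and (ii), each new phase costs a constant number of runs of the original phases and of the model.*

*Proof.* **(i)** Use three independent runs of training. Publish the model of the first. Flag with the rule of the second, keeping its description inside the private string. Perform the third at inference time, and answer with its inference phase. Correctness and Completeness are unchanged.

Let $A'$ attack this defender with $K$ samples. Let $A$ attack the original defender by ignoring what is published, performing the first run itself, and running $A'$. Then $A$ uses $P+K$ samples, and the two attacks have the same error. The gap of $A'$ is at least that of $A$, because the average over the first run moves outside the absolute value. The same proof applies to circuit size, up to constant factors.

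**(ii)** We adapt the disagreement test of GGS. Publish the original model. Privately keep a fair coin, an independently trained model $f'$, and the samples and coins needed to run $f'$ and the original inference phase once.

On heads, use the original flag. On tails, flag $x$ if the original inference phase disagrees with $f'(x)$. At inference time, train another independent model and answer with it. This answer is wrong on a natural input with probability at most $\varepsilon+\delta$.

The attacker's view is unchanged. If its original gap is at least $\gamma$, its new gap is at least $\gamma/2$. Otherwise its original error is below $\sigma$.

In that case, let $e$ be its new error, which equals the probability that $f'$ errs on the attack. On tails, the attack is flagged with probability at least $e-\sigma$. Two valid answers agree, so a natural input is flagged with probability at most $\varepsilon+2\delta$. The new gap is thus at least $(e-\sigma-\varepsilon-2\delta)/2$. This is at least $\gamma/2$ unless $e<\sigma+\gamma+\varepsilon+2\delta$.

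**(iii)** The map $(z_f,x)\mapsto(z_f,f(x))$ has a circuit of size $O(S)$. So each of the $O(S)$ output bits of $(z_f,x)\mapsto f^t(x)$ has a circuit of size $C(O(S),t)$. Publish the same string $z_f$, now as a description of $f^t$. The attacker's view, the answers and the flags are unchanged. By Completeness, $\mathbb E[\mathrm{err}(f^t)]\le\delta$, and Markov's inequality gives Correctness. ∎

Take $S\ge n$ and apply Theorem 10 with $M=1$ to a circuit that attains $C(S,t)$. Together with item (iii), this determines the largest advantage of self-iteration up to a polynomial in $S$. On some task, $t$ calls to a model of size $O(S)$ suffice, while an AD needs a model of size $\Omega(C(S,t)/S)$. On no task does it need more than $O(S)\cdot C(O(S),t)$.

## AI Disclosure

The results, proofs and text of this paper were produced by an AI model.
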